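# Posterior Sampling and Optimism Attain the Minimax Regret of Markovian Bandits up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic learning in a discounted Markovian bandit with $n$ arms, $S$ states per arm and effective horizon $H=1/(1-\beta)$. Gast, Gaujal and Khun placed the regret over $K$ episodes between $\Omega(\sqrt{HSnK})$ and $\tilde O(H^{3/2}S\sqrt{nK})$. We prove that their posterior sampling algorithm MB-PSRL, unmodified and for every prior, has Bayesian regret $O(H\sqrt{SnK})+\tilde O(HSn(S+H))$. The leading term contains no logarithm. The same bound holds on every fixed model for a deterministic algorithm that computes Gittins indices once per episode. We also prove a lower bound of $\Omega(H\sqrt{SnK})$.

These results determine the minimax regret up to a universal constant once $K$ exceeds $Sn(S+H)^2$ times a polylogarithmic factor. For MB-PSRL some restriction of this kind is necessary: we give a prior under which its regret stays linear for $\Omega(nS^{5/4})$ episodes.

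## 1 Introduction

A Markov decision process (MDP) with $n$ components has exponentially many states, and generic methods for planning or learning inherit this size. Markovian bandits are the classical exception for planning, because the optimal policy is given by Gittins indices that are computed arm by arm [6]. Gast, Gaujal and Khun [5] showed that they are also an exception for learning. Their algorithms MB-PSRL and MB-UCRL2 have regret $\tilde O(H^{3/2}S\sqrt{nK})$ for large $K$, against a lower bound of $\Omega(\sqrt{HSnK})$. The two bounds differ by $H\sqrt S$ and by logarithms. MB-UCBVI, their only algorithm that is both efficient and guaranteed on each fixed model, loses a further factor $H$.

In this paper we close this gap, logarithms included. We show that the Bayesian regret of MB-PSRL is $O(H\sqrt{SnK})$ plus a term that is linear in $n$ and polylogarithmic in $K$. The leading term also decreases with the variance of the models in the prior, without any tuning. We obtain the same worst-case rate on every fixed model with an optimistic index algorithm, which we call MB-OIM. A new lower bound shows that both algorithms are optimal up to a constant for large $K$.

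The situation is different for small $K$. We construct a prior, independent across arms, for which the regret of MB-PSRL exceeds $H\sqrt{SnK}$ by a power of $S$. The additive term in its regret bound therefore cannot be made linear in the number $Sn$ of local states.

**Related Work.** We know of no published improvement of the bounds of [5], but much has since been learned about tabular MDPs. UCBVI [2] is minimax optimal up to logarithms. Lee and Oh [9] obtain such a guarantee with a bonus inversely proportional to the visit count, which makes the estimates only approximately optimistic. Zamir, Boone, Zurek and Chen [15] remove the logarithms from the leading term. They use variance-dependent bonuses in the style of MOSS [1] and control the lack of optimism in expectation. For PSRL [11], Goo and Hong [7] prove minimax optimality of the leading term, up to logarithms, under arbitrary priors. Applied to a Markovian bandit, all of these bounds depend on $S^n$. Moreover, a bonus that depends on the global value function need not preserve the index structure.

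For stochastic bandits, Bubeck and Liu [3] prove a logarithm-free Bayesian bound for Thompson sampling. For Pandora's box, an index problem in which each box is opened at most once, Liu et al. [10] obtain $\tilde O(\sqrt{nK})$ regret.

We borrow several ideas from this literature. The fictitious rewarding state of MB-OIM comes from the optimistic initial model of Szita and Lőrincz [13]. Its $1/N$ bonus follows [9], and we bound its lack of optimism in expectation as in [15]. We analyze posterior sampling through an optimistic estimate, following Russo and Van Roy [12]. As in [7, 9], uniform control of a transition row is applied only to a difference of value functions. We add two main ingredients. The first is a variance bound that holds separately at each level of Whittle's retirement formula [14]. The second is a bound on the growth of the visit counts, which removes the logarithm usually produced by summing $1/N$.

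## 2 Markovian Bandit Problem

### 2.1 Definitions and Main Notations

We use the model of [5]. Arm $a\in[n]$ has a state space $\mathcal S^a$ of size $S$. These spaces are disjoint, and their elements are called *local states*. Activating an arm in local state $x$ produces a fresh pair $(R,Y)$. The reward $R\in[0,1]$ has mean $r(x)$, and the next state $Y$ of that arm has law $Q(x,\cdot)$. The other arms do not move. A model $M$ specifies the law of $(R,Y)$ for each $x$.

The global state is $\mathbf x=(x_1,\dots,x_n)\in\mathcal X=\prod_a\mathcal S^a$, and $P^a$ is its transition matrix when arm $a$ is activated. The discount factor $\beta\in(0,1)$ and the initial distribution $\rho$ on $\mathcal X$ are arbitrary and common to all models. We write
$$H=\frac1{1-\beta},\qquad d=Sn,\qquad U(\rho)=\sum_{\mathbf x}\rho(\mathbf x)U(\mathbf x).$$

A policy is a map $\pi:\mathcal X\to[n]$, and $V^\pi_M$ is its expected discounted reward. For a function $f(\mathbf x,a)$, let
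$$\mu^\pi f=\mathbb E\Big[\sum_{t\ge0}\beta^tf(\mathbf X_t,\pi(\mathbf X_t))\Big],\qquad \mathbf X_0\sim\rho,$$
where the trajectory follows $\pi$ in $M$. The measure $\mu^\pi$ has mass $H$. A function of a local state is read as $f(\mathbf x,a)=f(x_a)$, and $\mu^\pi(x)$ is the mass given to the local state $x$.

### 2.2 Gittins Index Policy

Let $(Y_t)$ be the chain of one arm, started at $x$. The Gittins index is
$$\gamma(x)=\sup_{\tau\ge1}\frac{\mathbb E_x\sum_{t<\tau}\beta^tr(Y_t)}{\mathbb E_x\sum_{t<\tau}\beta^t},$$
where $\tau$ ranges over stopping times. The policy $\pi_*$ that activates an arm of largest index is optimal [6]. We always break ties by arm number.

For a level $u\in[0,1]$, define
$$\tau_u=\inf\{t\ge0:\gamma(Y_t)\le u\},\qquad F_u(x)=\mathbb E_x[\beta^{\tau_u}].$$
Whittle's formula [14], with the retirement reward written as $Hu$, gives the normalized optimal value:
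$$v(\mathbf x):=\frac{V_M^{\pi_*}(\mathbf x)}H=1-\int_0^1\prod_{a=1}^nF_u(x_a)\,du. \tag{1}$$

## 3 Online Learning and Episodic Regret

The learner does not know $M$ and plays $K$ episodes. Before episode $k$, it chooses a policy $\pi_k$ from the observations $\mathcal O_{k-1}$ of the earlier episodes. The episode starts from a fresh state $\mathbf X_{t_k}\sim\rho$. It lasts $H_k$ steps, where $H_k$ is an independent geometric variable of mean $H$. Every activation reveals its pair $(R,Y)$. The regret of an algorithm $\mathcal L$ is
$$\mathrm{Reg}(K,\mathcal L,M)=\sum_{k=1}^K\big(V_M^{\pi_*}(\mathbf X_{t_k})-V_M^{\pi_k}(\mathbf X_{t_k})\big).$$
When $M$ is drawn from a prior $\phi$, the expectation of the regret over $M$ and the run is denoted $\mathrm{BayReg}(K,\mathcal L,\phi)$.

Let $N_k(x)$ be the number of activations in $x$ during the first $k$ episodes. The empirical means available before episode $k$ are $\hat r_k$ and $\hat Q_k$, and $\hat P_k^a$ is the associated global matrix. For an unvisited state we set $\hat r_k(x)=0$ and $\hat Q_k(x,x)=1$.

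## 4 Learning Algorithms for Markovian Bandits

Both algorithms build a Markovian bandit at the start of each episode and follow its Gittins index policy until the episode ends.

### 4.1 MB-PSRL

MB-PSRL [5] draws a model $M_k$ from the posterior $\phi(\cdot\mid\mathcal O_{k-1})$ and takes $\pi_k$ to be the Gittins index policy of $M_k$. We allow any prior, including one that correlates the arms.

### 4.2 MB-OIM

Episodes are grouped into phases. Let $T_{-1}=0$, $T_0=d$ and $T_j=4^jT_0$. Phase $j\ge0$ consists of the episodes $T_{j-1}<k\le T_j$. Set
$$\alpha_j=2^{j+1},\qquad L=5\log(2dHK),\qquad c=34(S+H)L.$$
For an episode $k$ of phase $j$, define
$$b_k(x)=\frac{\alpha_j}{N_{k-1}(x)+\alpha_jH},\qquad \eta_k(x)=\frac c{N_{k-1}(x)+c},\qquad \theta_k=\max\{b_k,\eta_k\}.$$

MB-OIM adds to each arm an absorbing state $\top$ with reward $8$. It gives each original state $x$ the reward and transition law
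$$(1-\theta_k(x))\hat r_k(x)+8\theta_k(x),\qquad (1-\theta_k(x))\hat Q_k(x,\cdot)+\theta_k(x)\delta_\top .$$
The policy $\pi_k$ is the Gittins index policy of this bandit, restricted to $\mathcal X$.

In this bandit, the normalized optimal value is $8$ as soon as some arm is in $\top$. Hence $\pi_k$ maximizes, over all policies $\pi$, the solution $\tilde v_k^\pi:\mathcal X\to[0,8]$ of
$$\tilde v_k^\pi(\mathbf x)=8\theta_k(x_a)+(1-\theta_k(x_a))\Big(\frac{\hat r_k(x_a)}H+\beta\hat P_k^a\tilde v_k^\pi(\mathbf x)\Big),\qquad a=\pi(\mathbf x). \tag{2}$$

## 5 Regret Analysis

We first state the upper bounds and then a matching lower bound.

### 5.1 Upper Bounds on Regret

The bound for MB-PSRL involves a variance parameter. Let $w_u(\mathbf x,a)=\prod_{a'\ne a}F_u(x_{a'})$, and let $(R,Y)$ be the outcome of an activation in $x_a$. Define
$$\sigma^2(\mathbf x,a)=\frac{\mathrm{Var}(R)}{H^2}+\beta^2\int_0^1w_u(\mathbf x,a)\,\mathrm{Var}(F_u(Y))\,du,\qquad \Sigma(M)=\max_\pi\mu^\pi\sigma^2 .$$
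Lemma 1 in Appendix A shows that $\Sigma(M)\le9$ for every model.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for all $S,n,K,\beta$ and $\rho$, with $L=5\log(2SnHK)$.*

- *For any prior $\phi$, with $\Sigma_\phi=\mathbb E_{M\sim\phi}[\Sigma(M)]\le9$,*
$$\mathrm{BayReg}(K,\text{MB-PSRL},\phi)\le CH\Big(\sqrt{\Sigma_\phi\,SnK}+Sn(S+H)L^2\Big).$$
- *For any model $M$,*
$$\mathbb E[\mathrm{Reg}(K,\text{MB-OIM},M)]\le CH\Big(\sqrt{SnK}+Sn(S+H)L^2\Big).$$

The proof is in Appendix A. We make three comments.

First, the leading terms compare with Theorem 1 of [5] as follows.

| Guarantee | Gast, Gaujal and Khun [5] | This paper |
|---|---|---|
| MB-PSRL, any prior | $\tilde O(H^{3/2}S\sqrt{nK})$ | $O(H\sqrt{SnK})$ |
| Fixed model, any running time | $\tilde O(H^{3/2}S\sqrt{nK})$ | $O(H\sqrt{SnK})$ |
| Fixed model, running time linear in $n$ | $\tilde O(H^{5/2}S\sqrt{nK})$ | $O(H\sqrt{SnK})$ |

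Second, the regret never exceeds $HK$, and $\min\{HK,HS^2n\}\le HS\sqrt{nK}$. The bounds of [5] already contain an additive term of order $H^2S^{3/2}n$. Thus, up to logarithms, our guarantees are at least as good as theirs for all parameter values.

Third, MB-PSRL adapts to easier priors. If transitions are deterministic, then $\Sigma(M)\le1/(4H)$ and the leading term is $O(\sqrt{HSnK})$. This matches the lower bound of [5], whose prior has deterministic transitions. If every arm is irreducible with mean hitting times at most $t_{\rm hit}$, the leading term is $O((1+t_{\rm hit})\sqrt{HSnK})$.

**Sketch of proof.** Formula (1) writes the estimation error of the optimal value function as an integral over $u$ of scalar errors. Each scalar error involves one local state, so no union bound over $\mathcal X$ is needed. At each level, the potential $\prod_a\sqrt{F_u(x_a)}$ shows that the weighted variances of these errors sum to $O(1)$ over an episode.

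We then compare $\tilde v_k^\pi$ with $v$, from above and below, for all policies at once. This reduces the regret of both algorithms to the sum of the bonuses $b_k$ along their trajectories. In phase $j$, that sum is about $\alpha_j\sum_x\log(N_{T_j}(x)/N_{T_{j-1}}(x))$. It remains to show that these logarithms are bounded on average. For MB-PSRL, this holds because the posterior mean of the optimal occupation measure is a martingale. For MB-OIM, we use the algorithm's own expected occupation measure as a comparator in the preceding phase. A poorly explored state that will soon be visited often would already have made this comparator attractive.

### 5.2 Minimax Lower Bound

The next bound also covers algorithms that change policy within an episode. For these, the expected regret is $KV_M^{\pi_*}(\rho)$ minus the expected total reward, which agrees with Section 3 for episodic algorithms.

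**Theorem 2.** *Let $n,S\ge2$, $\beta\in(0,1)$ and $K\ge Sn$. There exist an initial distribution $\rho$ and a prior $\phi$ such that every algorithm $\mathcal L$ satisfies*
$$\mathrm{BayReg}(K,\mathcal L,\phi)\ge\frac{\beta}{102}\,H\sqrt{SnK}.$$

The proof is in Appendix B. When $\beta<1/2$, we have $H<2$ and Theorem 2 of [5] already gives the order $H\sqrt{SnK}$. Consequently, for $n,S\ge2$ and $K\ge Sn(S+H)^2L^4$,
$$\inf_{\mathcal L}\sup_{M,\rho}\mathbb E[\mathrm{Reg}(K,\mathcal L,M)]=\Theta\Big(\frac{\sqrt{SnK}}{1-\beta}\Big),$$
with universal constants.

The authors of [5] suggested that half of their gap in $H$ came from the lower bound, and half from updating the policy only between episodes. Theorem 2 confirms the first suggestion. Theorem 1 shows that episodic updates cost at most a constant factor in the leading term.

## 6 Scalability of the Learning Algorithms

### 6.1 MB-PSRL and MB-OIM scale linearly with the number of arms

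MB-OIM computes the indices of $n$ arms with $S+1$ states each, which takes $O(nS^3)$ arithmetic operations per episode (see [5, Section 2.2]). MB-PSRL has the same planning cost, plus the cost of sampling from its posterior. The threshold on $K$ in Section 5.2 is also linear in $n$, up to logarithms.

There is no conflict with Theorem 3 of [5], which rules out local indices that are always optimistic within a confidence set. The model built by MB-OIM need not lie in such a set, and its value may fall below the true optimum.

### 6.2 MB-PSRL does not scale linearly with the number of states

One might hope that MB-PSRL reaches the minimax rate after about $Sn$ episodes. This is false.

**Theorem 3.** *Let $\beta=1/2$, $S=2m^2$ and $n=m^2+1$, where $m$ is a sufficiently large integer. There exist an initial distribution and a prior $\phi$, independent across arms, such that*
$$\mathrm{BayReg}(K,\text{MB-PSRL},\phi)\ge K/32\qquad\text{for all }K\le nS^{5/4}/80 .$$

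At the end of this range, the regret exceeds $H\sqrt{SnK}$ by a factor of order $S^{1/8}$. Hence the additive term for MB-PSRL cannot be replaced by $\tilde O(Sn\,\mathrm{poly}(H))$.

The proof is in Appendix C. In the example, MB-PSRL tries a state because its sampled model predicts a valuable successor. It then reaches a successor that the same model considers worthless, and abandons the arm without checking that belief.

## 7 Conclusion

For large $K$, the minimax regret of Markovian bandits has order exactly $\sqrt{SnK}/(1-\beta)$. Posterior sampling and optimism both attain it with Gittins index policies. We have not optimized the constants, and we have not determined the best additive term. For MB-PSRL at a fixed discount, our upper and lower bounds on that term are $\tilde O(nS^2)$ and $\Omega(nS^{5/4})$.

## A Proof of Theorem 1

Section A.1 reduces the theorem to three inequalities. Section A.2 proves the two that are common to both algorithms. Sections A.3 and A.4 prove the third for MB-PSRL and MB-OIM respectively. Throughout, $C$ is a universal constant that may change from line to line.

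### A.1 Overview of the Proof

For MB-OIM the model $M$ is fixed, and for MB-PSRL it is drawn from $\phi$. In both cases, let $\Sigma=\mathbb E[\Sigma(M)]$. The analysis of MB-PSRL also uses the quantities of Section 4.2, computed from its own observations, but with $T_0=\min\{K,\lceil d/\Sigma\rceil\}$ (and $T_0=K$ if $\Sigma=0$).

Let $j(k)$ be the phase of episode $k$, and put $\ell=j(K)$ and $\alpha=\alpha_\ell$. Either $\alpha=2$, or $4^{\ell-1}T_0<K$ and $\alpha\le4\sqrt{K/T_0}$. Therefore
$$d\alpha\le2d+4\sqrt{\Sigma dK}\ \text{ for MB-PSRL},\qquad d\alpha\le2d+4\sqrt{dK}\ \text{ for MB-OIM}. \tag{3}$$
Since $\Sigma\le9$, we have $\Sigma T_0\le10d$ in both cases, and so
$$\sum_{k\le K}\frac{\Sigma}{\alpha_{j(k)}}\le\Sigma T_0\sum_{j=0}^\ell2^{j-1}\le5d\alpha. \tag{4}$$

Define the gap and the estimation error
$$g(\mathbf x,a)=v(\mathbf x)-\frac{r(x_a)}H-\beta P^av(\mathbf x),\qquad \zeta_k(\mathbf x,a)=\frac{(\hat r_k-r)(x_a)}H+\beta(\hat P_k^a-P^a)v(\mathbf x).$$
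Then $g\ge0$ and $|\zeta_k|\le1$. Telescoping gives
$$\Delta(\pi):=\mu^\pi g=v(\rho)-V_M^\pi(\rho)/H\in[0,1],$$
so the expected regret is $H\sum_k\mathbb E\Delta(\pi_k)$.

Write $\mu_k=\mu^{\pi_k}$, and set
$$\mathcal A=d\alpha+\sum_{k\le K}\mathbb E\,\mu_k(\theta_k+|\zeta_k|),\qquad D_j=\sum_x\mathbb E\log\frac{N_{\min\{T_j,K\}}(x)+\alpha_jH}{N_{T_{j-1}}(x)+\alpha_jH}.$$
The quantity $\mathcal A$ is finite. We will prove
$$\sum_{k\le K}\mathbb E\Delta(\pi_k)\le C\mathcal A, \tag{5}$$
$$\mathcal A\le C(d\alpha+cdL)+2\sum_{j=1}^\ell\alpha_jD_j, \tag{6}$$
$$D_j\le C\sqrt{d\mathcal A/\alpha_j}\qquad(1\le j\le\ell). \tag{7}$$
The $\alpha_j$ grow geometrically, so (6) and (7) give $\mathcal A\le C(d\alpha+cdL)+C\sqrt{d\alpha\mathcal A}$. Hence $\mathcal A\le C(d\alpha+cdL)$. Together with (3) and (5), this proves Theorem 1.

### A.2 Technical lemmas common to the two algorithms

Once a policy $\pi$ is fixed, we evaluate functions of $(\mathbf x,a)$ at $a=\pi(\mathbf x)$. We then write $P$ and $\hat P$ for the true and empirical transition matrices of $\pi$.

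#### Total variance

**Lemma 1.** *Every model satisfies $\Sigma(M)\le9$. If transitions are deterministic, then $\Sigma(M)\le1/(4H)$. If all arms are irreducible with mean hitting times at most $t_{\rm hit}$, then $\Sigma(M)\le(1+t_{\rm hit}^2)/(4H)$.*

*Proof.* Fix $u$. If $\gamma(x)>u$ then $F_u(x)=\beta QF_u(x)$, and otherwise $F_u(x)=1$. Thus $F_u\ge\beta QF_u$. The second derivative of $\sqrt z$ is at most $-1/4$ on $(0,1]$, so for $Y\sim Q(x,\cdot)$,
$$\beta\,\mathbb E\sqrt{F_u(Y)}\le\beta\sqrt{QF_u(x)}-\frac\beta8\mathrm{Var}(F_u(Y))\le\sqrt{F_u(x)}-\frac\beta8\mathrm{Var}(F_u(Y)).$$
Let $\Phi(\mathbf x)=\prod_a\sqrt{F_u(x_a)}$. Multiplying by $\sqrt{w_u}$ and using $\sqrt{w_u}\ge w_u$ gives, for every arm $a$,
$$\Phi(\mathbf x)-\beta P^a\Phi(\mathbf x)\ge\frac\beta8\,w_u(\mathbf x,a)\,\mathrm{Var}(F_u(Y)).$$
Under any $\mu^\pi$, the left side sums to $\Phi(\rho)\le1$. The integral in $\sigma^2$ therefore contributes at most $8$ to $\Sigma(M)$. The reward term contributes at most $1/(4H)$.

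With deterministic transitions the integral vanishes. On an irreducible arm, either $F_u\equiv0$, or $1-F_u(y)\le\mathbb E_y[\tau_u]/H\le t_{\rm hit}/H$ for all $y$. In both cases $\mathrm{Var}(F_u(Y))\le t_{\rm hit}^2/(4H^2)$. ∎

#### High probability events

Given $M$, attach to each local state $x$ an infinite i.i.d. sequence of pairs $(R,Y)$. The $N$th activation in $x$ reveals the $N$th pair.

For $u\in[0,1]$, let $f_u(R,Y)=-\beta F_u(Y)$. To treat rewards in the same way, set $f_u(R,Y)=R/H$ and $w_u=1$ for $u\in(1,2]$. Let $\xi_N(x,u)$ be the average of $f_u$ over the first $N$ pairs of $x$, minus its expectation. Let $\sigma^2(x,u)$ be the variance of $f_u$ on one pair. By (1), whenever $N=N_{k-1}(x_a)\ge1$,
$$\zeta_k(\mathbf x,a)=\int_0^2w_u(\mathbf x,a)\,\xi_N(x_a,u)\,du,\qquad \sigma^2(\mathbf x,a)=\int_0^2w_u(\mathbf x,a)\,\sigma^2(x_a,u)\,du. \tag{8}$$

For probability vectors, write $h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. This is at most $\min\{2,\mathrm{KL}(p\|p')\}$. Put $h_k^2(x)=h^2(\hat Q_k(x,\cdot),Q(x,\cdot))$. Since only the active arm moves, the corresponding rows of $\hat P_k^a$ and $P^a$ are at the same distance.

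**Lemma 2.** *Let $\mathcal E_k$ be the event that, for every $x$ with $N=N_{k-1}(x)\ge1$,*
$$h_k^2(x)\le SL/N\qquad\text{and}\qquad\sup_u|\xi_N(x,u)|\le\sqrt{L/N}.$$
*This event is determined by $(M,\mathcal O_{k-1})$, and $\mathbb P(\neg\mathcal E_k)\le2/K$ for $k\le K$. On $\mathcal E_k$, we have $h_k^2\le4\eta_k$ at every local state.*

*Proof.* By Markov's inequality, all counts are at most $HK^2$ except with probability $1/K$. Fix $M$, $x$ and $N\le HK^2$. The method of types [4, Theorem 11.2.1] states that the empirical law of $N$ samples on $S$ points has divergence above $t$ from the true law with probability at most $(N+1)^Se^{-Nt}$. The first inequality therefore fails with probability at most $((N+1)e^{-L})^S\le2HK^2e^{-L}$.

On one arm there are at most $S+2$ distinct functions $f_u$, each with range in an interval of length one. By Hoeffding's inequality, the second inequality fails with probability at most $2(S+2)e^{-2L}$. As $e^L=(2dHK)^5$, the union bound over $x$ and $N$ is at most $1/K$.

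Finally, if $N<c$ then $h_k^2\le2\le4\eta_k$. Otherwise $h_k^2\le c/N\le2\eta_k$. ∎

#### Deviations without logarithms

**Lemma 3.** *Let $\xi_N$ be the mean of the first $N$ terms of an i.i.d. centered sequence in $[-1,1]$ with variance $\sigma^2$. For any $\alpha\ge2$,*
$$\text{(i)}\quad\mathbb E\sup_{N\ge1}\Big(|\xi_N|-\frac\alpha N\Big)_+\le\frac{2\sigma^2}\alpha,\qquad\text{(ii)}\quad\sum_{i\ge0}2^i\,\mathbb E\sup_{N\ge2^i}\Big(|\xi_N|-\frac{\sigma^2}\alpha\Big)_+\le39\alpha.$$

*Proof.* We may assume $\sigma>0$.

(i) Let $\psi(\lambda)=(e^\lambda-1-\lambda)/\lambda$. For $\lambda>0$, the process $\exp(\lambda N(\xi_N-\sigma^2\psi(\lambda)))$ is a supermartingale. Ville's inequality gives
$$\mathbb P\Big(\sup_N(\xi_N-\alpha/N)>\sigma^2\psi(\lambda)\Big)\le e^{-\alpha\lambda}.$$
The positive part of this supremum is thus stochastically dominated by $\sigma^2\psi(\Lambda)$, where $\Lambda$ is exponential of rate $\alpha$. Moreover, $\mathbb E\psi(\Lambda)=\sum_{i\ge1}\alpha^{-i}/(i+1)\le1/\alpha$. The same argument applies to $-\xi_N$.

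(ii) Put $s=2^i\sigma^2$ and $Z=2^i\sup_{N\ge2^i}|\xi_N|$, so that the $i$th term is $\mathbb E(Z-s/\alpha)_+$. The sequence $(\xi_N)$ is a reverse martingale. Doob's inequality gives $\mathbb EZ\le2\sqrt s$ and $\mathbb EZ^4\le4(3s^2+s)$. The terms with $s\le\alpha^2$ therefore sum to at most $7\alpha$. When $s>\alpha^2$, the inequality $(z-t)_+\le z^4/t^3$ bounds the term by $16\alpha^3/s$. These terms sum to at most $32\alpha$. ∎

For phase $j$, define
$$\omega_j(\mathbf x,a)=\int_0^2w_u(\mathbf x,a)\sup_{N\ge1}\big(|\xi_N(x_a,u)|-\alpha_j/N\big)_+\,du.$$
By Lemma 3(i) and (8), every policy $\pi$ that depends only on $M$ satisfies
$$\mathbb E\,\mu^\pi\omega_j\le2\Sigma/\alpha_j. \tag{9}$$

#### Comparison of value functions

**Lemma 4.** *Let $U:\mathcal X\to[-1,1]$.*

*(i) For probability vectors $p$ and $p'$, we have $p'U\le\log(pe^U)+17h^2(p,p')$.*

*(ii) Fix a policy $\pi$. If $f_+,f_-\ge0$ and $U\le f_+-f_-+\beta\log Pe^U$, then $U(\rho)\le e\,\mu^\pi f_+-e^{-1}\mu^\pi f_-$.*

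*Proof.* (i) Let $s^2=\mathrm{Var}_p(U)$ and $h=h(p,p')$. Apply the identity
$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$$
to $U-pU$. By Cauchy–Schwarz, $p'U-pU\le2hs+2h^2$.

For $t\in[0,1]$, the second derivative of $\log(pe^{tU})$ is the variance of $U$ under a law whose density with respect to $p$ is at least $e^{-2}$. Hence $\log(pe^U)-pU\ge s^2/(2e^2)$. It remains to note that $2hs-s^2/(2e^2)\le2e^2h^2$ and $2e^2+2\le17$.

(ii) Let $z=e^U\in[e^{-1},e]$. Then
$$z(1-f_++f_-)\le ze^{f_--f_+}\le(Pz)^\beta\le1+\beta P(z-1).$$
Thus $z-1\le ef_+-e^{-1}f_-+\beta P(z-1)$. Iterate this inequality and use $U\le z-1$. ∎

**Lemma 5.** *Let $k$ belong to phase $j$, and let $G_k(\pi)=\tilde v_k^\pi(\rho)-v(\rho)$. For every policy $\pi$,*
$$G_k(\pi)\le C\mu^\pi(\theta_k+|\zeta_k|)-e^{-1}\Delta(\pi)+9\,\mathbb I\{\neg\mathcal E_k\}, \tag{10}$$
$$G_k(\pi)\ge e^{-1}\mu^\pi b_k-e\,\mu^\pi\omega_j-e\,\Delta(\pi)-9\,\mathbb I\{\neg\mathcal E_k\}. \tag{11}$$

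*Proof.* Outside $\mathcal E_k$, both inequalities follow from $G_k(\pi)\in[-1,8]$, $\Delta(\pi)\le1$ and $b_k\le1/H$. Assume now that $\mathcal E_k$ holds, and drop the index $k$. Let $U=\tilde v^\pi-v$ and $y=\hat r/H+\beta\hat Pv\in[0,1]$. Since $v=y+g-\zeta$, equation (2) gives
$$U=\theta(8-y)+(1-\theta)\beta\hat PU+\zeta-g. \tag{12}$$

*Upper bound.* We have $y+\beta\hat PU\ge0$, so (12) implies $U\le8\theta+|\zeta|-g+\beta\hat PU$. By Lemma 4(i),
$$U/8\le\theta+|\zeta|/8+17h^2-g/8+\beta\log Pe^{U/8}.$$
Since $h^2\le4\theta$, Lemma 4(ii) gives (10).

*Lower bound.* Let $U'=\min\{U,1\}$. We claim that, at every global state,
$$U'\ge b-\omega_j-g-\beta\log Pe^{-U'}. \tag{13}$$
The right side is at most $1/H+\beta=1$, so it suffices to prove (13) with $U$ on the left. Let $N$ be the count of the activated local state. If $N<c$, then $\theta>1/2$ and $U\ge3$, so the claim holds.

Suppose $N\ge c$. If $N\ge\alpha_jH$, then (8) gives $|\zeta|\le2\alpha_j/N+\omega_j\le4b+\omega_j$. If $N<\alpha_jH$, then $b\ge1/(2H)$ and
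$$|\zeta|\le2\sqrt{L/N}\le\frac2H+\frac{HL}{2N}\le4b+\frac{HL}{2N}.$$
Also $HL/(2N)+17h^2\le c/(2N)\le\eta$. In both cases, therefore, $|\zeta|+17h^2\le5\theta+\omega_j$. Using (12), and then Lemma 4(i) for $-U'$, we obtain
$$U\ge6\theta+\beta\hat PU'-|\zeta|-g\ge\theta-\omega_j-g-\beta\log Pe^{-U'}.$$
This proves (13). Lemma 4(ii) applied to $-U'$, together with $U\ge U'$, gives (11). ∎

*Proof of (5).* Both algorithms satisfy $\mathbb EG_k(\pi_k)\ge\mathbb EG_k(\pi_*)$. For MB-OIM, this holds because $\pi_k$ maximizes $\tilde v_k^\pi$. For MB-PSRL there is equality: the map $\pi\mapsto\tilde v_k^\pi(\rho)$ is determined by $\mathcal O_{k-1}$, and $\pi_k$ and $\pi_*$ have the same law given $\mathcal O_{k-1}$.

By (9) and (11), $\mathbb EG_k(\pi_*)\ge-2e\Sigma/\alpha_{j(k)}-18/K$. Combine this with (10) for $\pi_k$, sum over $k$, and use (4) and $\mathcal A\ge d\alpha\ge2$. ∎

We also record the following consequence of (10):
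$$\sum_{k\le K}\mathbb E\,(G_k(\pi_k))_+\le C\mathcal A. \tag{14}$$

#### Sums over episodes

Let $\nu_k(x)=N_k(x)-N_{k-1}(x)$, and let $\mathbb E_k$ denote expectation given $(\mathcal O_{k-1},M,\pi_k)$. Then $\mathbb E_k\nu_k(x)=\mu_k(x)$.

**Lemma 6.** *Let $m\ge2H$ be determined by $\mathcal O_{k-1}$, and put $z=\nu_k(x)/m$. Each of $\mathbb E_k\log(1+z)$, $\mathbb E_k\min\{z,1\}$ and $\mathbb E_k[1-e^{-z}]$ is at least $\mu_k(x)/(2m)$.*

*Proof.* Number the steps of the episode from $1$ to $H_k$. We have
$$\nu_k(x)^2\le2\sum_{t\le H_k}\mathbb I\{\text{step }t\text{ activates }x\}\,(H_k-t+1).$$
The geometric law is memoryless, so $\mathbb E_k\nu_k(x)^2\le2H\mu_k(x)$. Hence $\mathbb E_k[z-z^2/2]\ge\mu_k(x)/(2m)$. Each of the three functions is at least $z-z^2/2$. ∎

*Proof of (6).* Apply the logarithmic case of Lemma 6 with $m=N_{k-1}(x)+c$, and with $m=N_{k-1}(x)+\alpha_jH$. The logarithms telescope. Using Jensen's inequality and $\mathbb EN_K(x)\le HK$, we get
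$$\sum_k\mathbb E\,\mu_k\eta_k\le2cdL,\qquad\sum_k\mathbb E\,\mu_kb_k\le2\sum_{j=0}^\ell\alpha_jD_j,\qquad D_0\le dL.$$

It remains to treat $\zeta_k$. With $N=N_{k-1}(x_a)$, equation (8) gives
$$|\zeta_k(\mathbf x,a)|\le2\eta_k(x_a)+\frac{\sigma^2(\mathbf x,a)}\alpha+\mathbb I\{N\ge c\}\int_0^2\Big(|\xi_N(x_a,u)|-\frac{\sigma^2(x_a,u)}\alpha\Big)_+du.$$
The first term has just been bounded. The second contributes at most $K\Sigma/\alpha\le5d\alpha$, by (4).

For the third term, Lemma 6 with $m=N_{k-1}(x)\ge c$ lets us replace $\mu_k(x)$ by $2\min\{\nu_k(x),N_{k-1}(x)\}$ inside the expectation. Over the episodes with $N_{k-1}(x)\in[2^i,2^{i+1})$, these minima sum to at most $3\cdot2^i$. Indeed, the last such episode contributes at most $2^{i+1}$, and the others at most $2^i$ in total. Now apply Lemma 3(ii), conditionally on $M$, to each $x$ and $u$. The third term contributes at most $Cd\alpha$. ∎

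### A.3 Detailed analysis of MB-PSRL

We prove (7). Fix $1\le j\le\ell$, and put $T=T_{j-1}$, $T'=\min\{T_j,K\}\le4T$ and $m=\alpha_jH$.

#### Sampled and actual occupation measures

Let $\mu_k'$ be the occupation measure of $\pi_k$ in the sampled model $M_k$, and let $P'$ be its transition matrix there. Let $\bar h^2(x)$ be the value of $h^2$ between the transition rows of $x$ in $M$ and $M_k$.

Take the indicator $f$ of a set of local states, and let $U\in[0,1]$ solve $U=f/H+\beta P'U$. Then $U(\rho)=\mu_k'f/H$. Lemma 4(i) gives
$$\pm U\le\pm f/H+17\bar h^2+\beta\log Pe^{\pm U}.$$
By Lemma 4(ii), both $\mu_k'f-e\mu_kf$ and $\mu_kf-e\mu_k'f$ are at most $17e^2H\mu_k\bar h^2$. Maximizing over $f$ yields
$$\sum_x\Big[(\mu_k'(x)-e\mu_k(x))_++(\mu_k(x)-e\mu_k'(x))_+\Big]\le CH\mu_k\bar h^2. \tag{15}$$
The left side is also at most $2H$.

The pairs $(M,\mathcal O_{k-1})$ and $(M_k,\mathcal O_{k-1})$ have the same law. With probability at least $1-4/K$, both therefore satisfy the event of Lemma 2. The triangle inequality then gives $\bar h^2\le16\eta_k$.

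Define
$$p_k(x)=\mathbb E[\mu^{\pi_*}(x)\mid\mathcal O_{k-1}]=\mathbb E[\mu_k'(x)\mid\mathcal O_{k-1}],\qquad q_k(x)=\mathbb E[\mu_k(x)\mid\mathcal O_{k-1}],$$
and let $\delta_k=(p_k-eq_k)_++(q_k-ep_k)_+$. By Jensen's inequality and (15),
$$\sum_{k\le K}\sum_x\mathbb E\,\delta_k(x)\le CH\mathcal A. \tag{16}$$

#### Growth of the visit counts

Fix $x$ and omit it from the notation. The sequence $(p_k)$ is a bounded nonnegative martingale. Let $\varrho=p_{T+1}/\sum_{k\le T}p_k$, with $\varrho=0$ if $p_{T+1}=0$. Almost surely on $\{p_{T+1}>0\}$, all earlier $p_k$ are positive. The inequality between arithmetic and harmonic means then gives $\varrho\le T^{-2}\sum_{k\le T}p_{T+1}/p_k$. By the martingale property,
$$\mathbb E\varrho\le1/T. \tag{17}$$

Lemma 6 gives $\mathbb E[e^{-\nu_k/(2H)}\mid\mathcal O_{k-1}]\le e^{-q_k/(4H)}$. Hence $\exp\big((\frac12\sum_{k\le T}q_k-N_T)/(2H)\big)$ has expectation at most one. It follows that $\Xi=(\frac12\sum_{k\le T}q_k-N_T)_+$ satisfies $\mathbb E\Xi\le2H$. Set
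$$Z=2e\,\Xi+\sum_{k\le T}\delta_k+\mathbb E\Big[\sum_{T<k\le T'}\delta_k\ \Big|\ \mathcal O_T\Big].$$
By (16) and $\mathcal A\ge d$, we have $\sum_x\mathbb EZ(x)\le CH\mathcal A$.

From $p_k\le eq_k+\delta_k$ we get $\sum_{k\le T}p_k\le2eN_T+Z$. From $q_k\le ep_k+\delta_k$ and the martingale property we then get
$$\mathbb E[N_{T'}-N_T\mid\mathcal O_T]\le3eTp_{T+1}+Z\le3eT\varrho\,(2eN_T+Z)+Z.$$
Therefore
$$\frac{\mathbb E[N_{T'}\mid\mathcal O_T]+m}{N_T+m}\le(1+6e^2T\varrho)(1+Z/m).$$
Take logarithms, and use Jensen's inequality, (17) and $\log(1+z)\le\sqrt z$. This gives
$$D_j\le d\log(1+6e^2)+\sum_x\mathbb E\sqrt{Z(x)/m}\le Cd+C\sqrt{d\mathcal A/\alpha_j}.$$
Since $\mathcal A\ge d\alpha_j$, this proves (7) for MB-PSRL. ∎

### A.4 Case of MB-OIM

Keep $j$, $T$, $T'$ and $m$ as above, and let $\underline b(x)=\alpha_j/(N_T(x)+m)$. Every episode $k$ of phase $j-1$ satisfies $b_k\ge\underline b/2$.

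Fix a policy $\pi$. Since $G_k(\pi_k)\ge G_k(\pi)$, inequalities (9) and (11) give, for each such $k$,
$$\mathbb E\,\mu^\pi\underline b\le C\Big(\mathbb E\,(G_k(\pi_k))_++\frac\Sigma{\alpha_{j-1}}+\frac1K+\Delta(\pi)\Big).$$
Phase $j-1$ has at least $3T/4$ episodes. Averaging over them, and using (4) and (14), we obtain
$$\mathbb E\,\mu^\pi\underline b\le C\big(\mathcal A/T+\Delta(\pi)\big). \tag{18}$$

Give each policy the deterministic weight $\lambda(\pi)=\sum_{k\le T'}\mathbb P(\pi_k=\pi)$. These weights sum to $T'\le4T$. As $M$ is fixed, they also satisfy
$$\sum_\pi\lambda(\pi)\mu^\pi(x)=\mathbb EN_{T'}(x)=:\bar N(x),\qquad\sum_\pi\lambda(\pi)\Delta(\pi)=\sum_{k\le T'}\mathbb E\Delta(\pi_k)\le C\mathcal A,$$
where the last step is (5). Summing (18) with these weights yields
$$\mathbb E\sum_x\frac{\bar N(x)}{N_T(x)+m}\le\frac{C\mathcal A}{\alpha_j}.$$
Finally, $\mathbb E\log(N_{T'}(x)+m)\le\log(\bar N(x)+m)$. Using $\log(1+z)\le\sqrt z$ and Cauchy–Schwarz,
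$$D_j\le\sum_x\mathbb E\log\Big(1+\frac{\bar N(x)}{N_T(x)+m}\Big)\le C\sqrt{d\mathcal A/\alpha_j}.$$
This proves (7) for MB-OIM and completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

The construction combines the coupled initial states of [5] with the rare rewarding transition of [8]. Put
$$s=S-1,\qquad \delta=\tfrac12\sqrt{ns/K}\le\tfrac12,\qquad p=\frac1{4H},\qquad p^*=(1+\delta)p.$$
Each arm has waiting states $1,\dots,s$ with reward $0$, and one absorbing state with reward $1$. For each $i\in[s]$, the prior draws an independent uniform arm $a_i^*$. From waiting state $i$, arm $a$ moves to its absorbing state with probability $p^*$ if $a=a_i^*$, and with probability $p$ otherwise. If it does not move there, it stays in $i$. Under $\rho$, all arms start in the same uniformly chosen waiting state $i$. Call this global state $\mathbf i$.

We have $v(\mathbf i)=\beta p^*/(1-\beta+\beta p^*)\le1/3$. Thus, for $a\ne a_i^*$,
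$$Hg(\mathbf i,a)=H\beta\delta p\,(1-v(\mathbf i))\ge\beta\delta/6.$$
By telescoping, the expected regret of any algorithm is the expected sum of $Hg$ over all its steps.

Let $B_{k,i,t}$ be the arm that the algorithm would activate at step $t$ of episode $k$, if the episode started in $\mathbf i$ and no arm had yet moved. It is a function of $\mathcal O_{k-1}$ and the internal randomness of the algorithm. Given these and $M$, the situation just described occurs with probability at least $s^{-1}(\beta(1-p^*))^{t-1}$. Since $\sum_{t\ge1}(\beta(1-p^*))^{t-1}\ge2H/3$,
$$\mathrm{BayReg}(K,\mathcal L,\phi)\ge\frac{\beta\delta HK}9\,\inf_{k,i,t}\mathbb P(B_{k,i,t}\ne a_i^*). \tag{19}$$

Fix $i$ and condition on $a_{i'}^*$ for all $i'\ne i$. Let $\mathbb P_a$ be the law of the run when $a_i^*=a$. Let $\mathbb P_0$ be its law when all arms use probability $p$ in state $i$. One activation of arm $a$ in state $i$ contributes a divergence of at most
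$$\frac{(\delta p)^2}{p^*(1-p^*)}\le\frac{\delta^2}{2H}.$$
Under $\mathbb P_0$, the expected number of activations in state $i$, over all arms, is at most $KH/s$. The chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\delta^2K/(2s)$. By Pinsker's inequality and concavity of the square root,
$$\frac1n\sum_a\mathbb P_a(B_{k,i,t}=a)\le\frac1n+\sqrt{\frac{\delta^2K}{4ns}}\le\frac34.$$
The right side of (19) is thus at least $\beta H\sqrt{nsK}/72$. The theorem follows from $s\ge S/2$ and $72\sqrt2\le102$. ∎

## C Proof of Theorem 3

Put $s=m^2$ and $\lambda=\sqrt m/30$. For large $m$, the assumption on $K$ implies $K\le\lambda s^2$.

**The prior.** One *safe* arm never moves and pays $1/4$ in every state. Each of the other $s$ arms has $s$ *entries* with reward $0$, and $s$ absorbing *cells* $(j,l)\in[m]^2$. We call $j$ the row of the cell.

Independently for each of these arms, draw a uniform *special* entry $I$ and an independent uniform map $\chi:[m]\to[m]$. Cell $(j,l)$ pays $1$ if $l=\chi(j)$ and $0$ otherwise. The special entry leads to a uniform paying cell. Every other entry leads to a uniform cell. Under $\rho$, these arms start in independent uniform entries.

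Paying cells have index $1$, other cells have index $0$, the special entry has index $1/2$, and other entries have index $1/(m+1)<1/4$. Because of the safe arm, MB-PSRL activates an entry only if it is special in the sampled model. It activates a cell only if that cell pays in the sampled model.

**Reduction to one arm.** Let $I_k$ be the special entry of an arm in the sampled model $M_k$. We prove below that, for each non-safe arm and each $k\le K$,
$$\mathbb P(I_k=I)\le1/2. \tag{20}$$
Let $W$ be the number of arms with $I_k\ne I$, so that $\mathbb EW\ge s/2$. Given $(M,M_k)$, with probability $(1-1/s)^s\ge1/4$ no arm starts in its sampled special entry. Conditionally on this, some arm starts in its true special entry with probability at least $1-e^{-W/s}\ge W/(2s)$. In that case MB-PSRL uses only the safe arm and has value $1/2$, while the optimal value is at least $1$. Each episode therefore has expected regret at least $\frac12\cdot\frac14\cdot\frac14=\frac1{32}$.

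**Change of measure.** Fix a non-safe arm. Let $\mathbb P_i$ be the law of the observations and sampled models over $K$ episodes, given $I=i$. Let $\mathbb P_0$ be their law when every entry of this arm leads to a uniform cell, with $\chi$ and the other arms still drawn from the prior. If the observations become impossible under the prior, we let the algorithm sample from the prior. Then
$$\mathbb P(I_k=I)=\frac1s\sum_i\mathbb P_i(I_k=i)\le\frac1s+\frac1s\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i). \tag{21}$$

Call an activation of an entry a *try*, and the cell reached its *outcome*. A cell is *tested* if it is ever activated. A row is *solved* if its paying cell is tested. An entry is *clean* if the outcomes of its tries are untested and lie in distinct unsolved rows.

If the outcomes of entry $i$ are $(j_1,l_1),\dots,(j_r,l_r)$, the likelihood ratio of the run is
$$\frac{d\mathbb P_i}{d\mathbb P_0}=m^r\,\mathbb P\big(\chi(j_1)=l_1,\dots,\chi(j_r)=l_r\ \big|\ \chi\text{ agrees with the tests}\big),$$
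where the probability is under the uniform law of $\chi$. Under this conditioning, the values $\chi(j)$ are independent. In an unsolved row, the paying cell is uniform among the untested cells. The ratio is therefore at least one when $i$ is clean, which gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\mathbb P_0(i\text{ is not clean}). \tag{22}$$

**Most entries are clean.** We now work under $\mathbb P_0$. An episode contains at most one try of this arm, and only if the initial entry equals $I_k$. The number $\tau$ of tries thus has mean at most $K/s\le\lambda s$. The successive outcomes form an initial segment of an i.i.d. uniform sequence, and so do those of any one entry.

An outcome pays in the sampled model with probability $1/m$. The expected number of tested cells is therefore at most $\lambda m$. The expected number of rows with at least $m/2$ tested cells is then at most $2\lambda$. A new test in an unsolved row with fewer tested cells solves that row with conditional probability at most $2/m$. Hence the expected number of solved rows is at most $4\lambda$. The set $\mathcal B$ of cells that are tested or lie in a solved row satisfies $\mathbb E|\mathcal B|\le5\lambda m$.

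With probability at least $9/10$, we have $\tau\le10\lambda s$. By Chernoff's bound, no cell occurs more than $20\lambda$ times among the first $\lfloor10\lambda s\rfloor$ outcomes, except with probability $se^{-10\lambda/3}=o(1)$. On these two events, at most $20\lambda|\mathcal B|$ entries have an outcome in $\mathcal B$. The expected fraction of such entries is therefore at most
$$\frac1{10}+\frac{100\lambda^2m}s+o(1)=\frac1{10}+\frac19+o(1).$$

The expected fraction of entries tried more than $10\lambda$ times is at most $1/10$. For a given entry, two of its first $\lfloor10\lambda\rfloor$ outcomes share a row with probability at most $50\lambda^2/m=1/18$. Adding these bounds,
$$\frac1s\sum_i\mathbb P_0(i\text{ is not clean})\le\frac{11}{30}+o(1).$$
Together with (21) and (22), this proves (20) for large $m$. ∎
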